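# Reinforcement Learning with Asymptotically Exact Mistake Bounds in Parameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted reinforcement learning when the environment is one of $N$ known Markov Decision Processes with rewards in $[0,1]$. The best published bounds on the number of $\epsilon$-suboptimal steps are tight only up to logarithmic factors. We determine this number together with its leading constant. For large $N$ and small $\epsilon(1-\gamma)$, the minimax policy mistake count at confidence $1-\delta$ is

$$(1+o(1))\,\frac{N\log(1/\delta)}{2(1+\gamma)(1-\gamma)^3\epsilon^2},$$

uniformly in the discount factor $\gamma$ and in $\delta\le 1/2$. The minimax action mistake count is smaller by a full power of the horizon, and equals $(1+o(1))N\log(1/\delta)/(2(1-\gamma)^2\epsilon^2)$. One deterministic algorithm, Boosted Parameter Elimination (B-PEL), attains both constants without knowing $\epsilon$. It has explicit guarantees for all parameter values, and these cover history-dependent environments as well.

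**Keywords:** Reinforcement learning, sample complexity of exploration, sharp constants, sequential testing

## 1. Introduction

An agent that learns on-line pays for information by acting suboptimally. A standard measure of this price is the number of steps at which its policy is more than $\epsilon$ from optimal (Kakade, 2003). We call this the *policy mistake count*. The *action mistake count* records only the steps at which the chosen action by itself loses more than $\epsilon$.

When the environment belongs to a known family of $N$ models, both counts can be bounded without reference to the numbers of states and actions. Dyagilev, Mannor and Shimkin (henceforth DMS) proved this for their Parameter Elimination (PEL) algorithm. For rewards in $[0,1]$, their main theorem gives the bound

$$1000\,\frac{N}{\epsilon^3(1-\gamma)^6}\,\log\frac{3N}{\delta}\,\log\frac{4}{\epsilon(1-\gamma)}.$$

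Diuk et al. (2009) obtained an $N\log N$ dependence for a related prediction problem. The strongest published result that we know of is due to Lattimore, Hutter and Sunehag (2013). Their MERL algorithm takes $\epsilon$ as an input, allows history-dependent models, and makes

$$\tilde O\left(\frac{N}{\epsilon^2(1-\gamma)^3}\log^2\frac{N}{\delta\epsilon(1-\gamma)}\right)$$

policy mistakes. They also give a lower bound that matches up to logarithmic factors. For action mistakes, their analysis is again cubic in the horizon $1/(1-\gamma)$. Logarithmic gaps have been closed in other settings, such as PAC bandits (Even-Dar et al., 2006) and tabular episodic regret (Zamir et al., 2026).

In this paper we ask for more than the order of growth, namely for the leading constant. A simple example suggests the form of the answer.

**Example 1** One of $N$ arms pays with probability $1/2+\epsilon$, and the others pay with probability $1/2$. A pull of an inferior arm yields about $2\epsilon^2$ nats of evidence against the hypothesis that this arm is best. Discarding a hypothesis at risk $\delta$ takes $\log(1/\delta)$ nats. One therefore expects about $N\log(1/\delta)/(2\epsilon^2)$ mistakes.

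In a Markov Decision Process (MDP), a mistake may be charged long before any evidence arrives, and many mistakes may share the same evidence. The question is how little evidence a mistake can yield on average. With $\eta=\epsilon(1-\gamma)$, we show that to first order the answer is $2\eta^2$ nats for an action mistake and $2(1-\gamma^2)\eta^2$ nats for a policy mistake.

The B-PEL algorithm keeps the optimistic action rule of PEL and changes the test. A parameter is tested against the Bayes mixture of all models, and only at the steps where it determines the action. The test statistic is truncated and rescaled so that it never overshoots its threshold, a device due to Fischer and Ramdas (2026). The total evidence is then at most $N\log(1/\delta)+\log 4N$. Our main technical contribution is a potential function that converts evidence into mistakes at the exact rates above. Two families of MDPs show that no algorithm has better constants.

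Section 2 fixes the model and the metrics. Section 3 presents the algorithm and the main results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

### 2.1 Model Formulation

The state space $S$ is finite or countable, the action space $A$ is finite, and rewards lie in $[0,R_{\max}]$. A family $\{M_\theta\}_{\theta\in\Theta}$ with $N=|\Theta|\ge2$ is given. In $M_\theta$, taking action $a_t$ in state $s_t$ produces an *outcome* $x_t=(r_t,s_{t+1})$ with a finitely supported law $P_\theta(\cdot|s_t,a_t)$. The true parameter $\theta_0\in\Theta$ is unknown.

The model of DMS is the special case in which $S$ is finite and $r_t,s_{t+1}$ are conditionally independent. The model of Lattimore et al. (2013) is obtained by taking histories as states.

Write $h_t=(s_0,a_0,r_0,\dots,s_t)$. An algorithm $\mathcal A$ maps each history to an action, or to a distribution over actions. Fix $\gamma\in(0,1)$ and set

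$$V^{\mathcal A}(h_t)=\mathbb E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,h_t\Big]$$

in the true model. Let $V^*_\theta$ be the optimal value function of $M_\theta$, and let $\pi^*_\theta$ be an optimal deterministic stationary policy. We write $V^*$ and $Q^*$ for the optimal value and action-value functions of $M_{\theta_0}$. Logarithms are natural. Throughout,

$$\beta=1-\gamma,\qquad \eta=\frac{\epsilon(1-\gamma)}{R_{\max}}.$$

We use two classical facts.

* **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches level $z$ with probability at most $1/z$.
* **Hoeffding's lemma** (Hoeffding, 1963). For $u\in[0,1]$ and real $\sigma$,

$$\phi_\sigma(u):=\log(1-u+ue^\sigma)-\sigma u\le \sigma^2/8. \tag{1}$$

### 2.2 Performance Metrics

The first two definitions are those used by DMS.

**Definition 1** *The action mistake count is* $AMC(\epsilon)=\sum_{t\ge0}\mathbb I\{Q^*(s_t,a_t)<V^*(s_t)-\epsilon\}$.

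**Definition 2** *The policy mistake count is* $PMC(\epsilon)=\sum_{t\ge0}\mathbb I\{V^{\mathcal A}(h_t)<V^*(s_t)-\epsilon\}$.

**Definition 3** *Given $N,\epsilon,\delta,\gamma,R_{\max}$, the minimax count $PMC^*$ is the least $m$ with the following property. For every family of $N$ models and every initial state, some algorithm satisfies $\mathbb P\{PMC(\epsilon)>m\}\le\delta$ for every $\theta_0\in\Theta$. The algorithm may be randomized and may depend on all the given quantities. We define $AMC^*$ in the same way.*

## 3. The Boosted Parameter Elimination Algorithm

B-PEL stores two numbers for each parameter: its likelihood $L_t(\theta)$, and a statistic $W_t(\theta)$ that measures the evidence against it.

> **Algorithm 1: Boosted Parameter Elimination**
>
> **Input:** the family $\{M_\theta\}_{\theta\in\Theta}$ and $\delta\in(0,1)$.
>
> **Initialize:** $\delta'=\delta(1-1/N)$, $J_0=\Theta$, and $L_0(\theta)=W_0(\theta)=1$ for all $\theta$.
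>
> **For** $t=0,1,\dots$ (if $J_t$ is empty, use a fixed action from then on):
>
> 1. **Select.** Take $\theta(t)\in\arg\max_{\theta\in J_t}V^*_\theta(s_t)$ and $a_t=\pi^*_{\theta(t)}(s_t)$.
> 2. **Predict.** Let $q_t=P_{\theta(t)}(\cdot|s_t,a_t)$ and
> $$\xi_t=\frac{\sum_{\theta\in\Theta}L_t(\theta)P_\theta(\cdot|s_t,a_t)}{\sum_{\theta\in\Theta}L_t(\theta)}.$$
> 3. **Boost.** Let $C_t=1/(\delta'W_t(\theta(t)))$. On the support of $\xi_t$ define
> $$b_t(x)=\min\{C_t,\ \kappa_t\,\xi_t(x)/q_t(x)\},$$
> with $b_t(x)=C_t$ if $q_t(x)=0$. Choose $\kappa_t>0$ so that $\sum_xq_t(x)b_t(x)=1$.
> 4. **Act and update.** Execute $a_t$ and observe $x_t$. Set $L_{t+1}(\theta)=L_t(\theta)P_\theta(x_t|s_t,a_t)$ for all $\theta$. Set $W_{t+1}(\theta(t))=W_t(\theta(t))\,b_t(x_t)$, and leave the other entries of $W$ unchanged.
> 5. **Eliminate.** Set $J_{t+1}=\{\theta\in J_t: L_{t+1}(\theta)>0,\ W_{t+1}(\theta)<1/\delta'\}$.

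Step 3 is well defined. Since $\theta(t)\in J_t$, we have $C_t>1$, and the support of $q_t$ lies inside that of $\xi_t$. Hence $\kappa\mapsto\sum_x\min\{C_tq_t(x),\kappa\xi_t(x)\}$ rises continuously from $0$ to $C_t$ and takes the value $1$. The cap $C_t$ ensures that $W_t(\theta)\le1/\delta'$ at all times.

Only parameters that look at least as good as the truth in some state need to be refuted. Accordingly, let

$$\Theta^+=\{\theta: V^*_\theta(s)\ge V^*(s)\text{ for some }s\},\qquad n=|\Theta^+|\le N,$$

and define

$$B=n\log\frac1\delta+\log 4N,\qquad \ell=\log\frac{2N}{\delta},\qquad \Lambda=\big(\sqrt{B+\ell}+\sqrt\ell\,\big)^2. \tag{2}$$

**Theorem 4** *Let $0<\delta<1$ and $0<\epsilon<R_{\max}/(1-\gamma)$. With probability at least $1-\delta$, B-PEL satisfies both*

$$PMC(\epsilon)\le\frac{\Lambda\,R_{\max}^2}{2(1+\gamma)(1-\gamma)^3\epsilon^2}+\frac{(2\Lambda+4n)R_{\max}}{(1-\gamma)^2\epsilon} \tag{3}$$

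*and*

$$AMC(\epsilon)\le\frac{\Lambda\,R_{\max}^2}{2(1-\gamma)^2\epsilon^2}+\frac{4nR_{\max}}{(1-\gamma)\epsilon}. \tag{4}$$

Here $\Lambda=O(n\log(1/\delta)+\log N)$, so the bounds contain no logarithm of $\epsilon$ or of the horizon, and no $N\log N$ term. The next theorem shows that their leading constants cannot be improved.

**Theorem 5** *Let $N\to\infty$ and $\eta\to0$, at any relative rate. Uniformly in $\gamma\in(0,1)$ and $\delta\in(0,1/2]$,*

$$PMC^*=(1+o(1))\frac{N\log(1/\delta)\,R_{\max}^2}{2(1+\gamma)(1-\gamma)^3\epsilon^2},\qquad AMC^*=(1+o(1))\frac{N\log(1/\delta)\,R_{\max}^2}{2(1-\gamma)^2\epsilon^2}.$$

*B-PEL attains both.*

**Remark 6** The usual way to bound action mistakes is through $AMC\le PMC$. Theorem 5 shows that this loses a factor of $(1+o(1))/(1-\gamma^2)$ in the minimax value.

## 4. Proof of the Main Result

The proof of Theorem 4 has four parts. Section 4.1 records the optimism property. Section 4.2 bounds the total evidence and shows that the boosted factor $b_t$ competes with other valid test factors. Section 4.3 constructs a bounded potential that rises by a fixed amount at each mistake. Section 4.4 shows that the potential can fall back only at the expense of evidence. These parts are combined in Section 4.5.

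By rescaling we take $R_{\max}=1$. Put $v_\theta=\beta V^*_\theta$ and $v^*=v_{\theta_0}$, so that values lie in $[0,1]$ and the mistake threshold is $\eta$. Write $p_t=P_{\theta_0}(\cdot|s_t,a_t)$. In this section all probabilities refer to B-PEL running in $M_{\theta_0}$.

### 4.1 The Optimistic Value

Whenever $\theta_0\in J_t$, define

$$u_t=\max_{\theta\in J_t}v_\theta(s_t),\qquad \bar u_{t+1}=\max_{\theta\in J_t}v_\theta(s_{t+1}),\qquad U_t=\beta r_t+\gamma\bar u_{t+1}.$$

Set $\bar u_0=u_0$. Given $h_t$, we regard $U_t$ as a function of the outcome $x$. Let $E_0$ be the event that $\theta_0\in J_t$ for all $t$. The following lemma is the one-step form of the optimism argument of DMS.

**Lemma 7** *If $\theta_0\in J_t$, then $u_t\le\sum_xq_t(x)U_t(x)$. On $E_0$, we have $\theta(t)\in\Theta^+$ and $\bar u_t\ge v^*(s_t)$ for all $t$, and $u_t\ne\bar u_t$ for at most $n-1$ values of $t$.*

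**Proof** The Bellman equation of $M_{\theta(t)}$ gives

$$u_t=\sum_{(r,s')}q_t(r,s')\,[\beta r+\gamma v_{\theta(t)}(s')].$$

Bounding $v_{\theta(t)}(s')$ by the maximum over $J_t$ proves the first claim. On $E_0$ the parameter $\theta_0$ takes part in every maximum. So each maximum is at least the true optimal value, and each maximizer is in $\Theta^+$. If $u_t\neq\bar u_t$, then a maximizer for $\bar u_t$ has just been eliminated. This happens at most $n-1$ times. ∎

### 4.2 Sequential Hypothesis Testing

Define the evidence at step $t$ to be $\log z_t$, where

$$z_t=\frac{p_t(x_t)\,b_t(x_t)}{\xi_t(x_t)}.$$

This is almost surely well defined and positive, because $L_t(\theta_0)>0$. Without truncation, $z_t$ would be the likelihood ratio of the true model to the optimistic one.

**Lemma 8** *We have $\mathbb P\{E_0\}\ge1-\delta'$. On $E_0$, $\sum_{t<T}\log z_t\le B$ for every $T$.*

**Proof** The process $W_t(\theta_0)$ changes only when $q_t=p_t$, and is then multiplied by a factor of conditional mean one. It is therefore a nonnegative martingale, and Ville's inequality gives the first claim.

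On $E_0$, only the entries of $W$ in $\Theta^+$ are updated. Using $(1-1/N)^{-N}\le4$,

$$\prod_{t<T}b_t(x_t)=\prod_{\theta\in\Theta^+}W_T(\theta)\le(\delta')^{-n}\le4\delta^{-n}.$$

The mixture probabilities telescope:

$$\prod_{t<T}\xi_t(x_t)=\frac1N\sum_\theta L_T(\theta)\ge\frac1N\prod_{t<T}p_t(x_t).$$

Combining the two displays proves the second claim. ∎

The next lemma is the first-order optimality condition for a log-optimal bet (Bell and Cover, 1980; Larsson et al., 2025). Log-optimality of the truncated ratio was shown by Koning (2024). We need a version in which the competitor respects the cap only where $b_t$ reaches it. Let $K_t=\{x:b_t(x)=C_t\}$, and let sums run over the support of $\xi_t$.

**Lemma 9** *Suppose that $\tilde b\ge0$, that $\sum_xq_t(x)\tilde b(x)\le1$, and that $\tilde b\le C_t$ on $K_t$. Then $\sum_x\xi_t(x)\tilde b(x)/b_t(x)\le1$.*

**Proof** Outside $K_t$ we have $\xi_t/b_t=q_t/\kappa_t$. On $K_t$ we have $\xi_t/b_t\ge q_t/\kappa_t$ and $\tilde b-b_t\le0$. Hence

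$$\sum_x\xi_t\frac{\tilde b}{b_t}-1=\sum_x\frac{\xi_t}{b_t}(\tilde b-b_t)\le\frac1{\kappa_t}\sum_xq_t(\tilde b-b_t)\le0.\qquad∎$$

### 4.3 A Potential Function

Cubic dependence on the horizon is usually obtained from the law of total variance (Lattimore and Hutter, 2012; Azar et al., 2013). To keep the constant, we build the variance accounting into an explicit function, in the spirit of Burkholder's (1984) method for sharp martingale inequalities.

Fix $\alpha=\sqrt\ell/(\sqrt{B+\ell}+\sqrt\ell)\in(0,1)$. This choice gives

$$\frac{\ell+\alpha B}{\alpha(1-\alpha)}=\frac{\ell}{\alpha}+\frac{B+\ell}{1-\alpha}=\Lambda. \tag{5}$$

For $\lambda>0$ and $u,w\in[0,1]$, define

$$f(u)=1-u+ue^{-(1-\alpha)\lambda},\qquad g(w)=1-w+we^{\alpha\lambda},$$

$$\psi(u,w)=-\frac{\log f(u)}{1-\alpha}-\frac{\log g(w)}{\alpha},\qquad \Psi=\max\{\psi,0\}.$$

The numbers $\alpha$ and $\lambda$ appear only in the analysis. In the notation of (1),

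$$\psi(u,w)=\lambda(u-w)-\frac{\phi_{-(1-\alpha)\lambda}(u)}{1-\alpha}-\frac{\phi_{\alpha\lambda}(w)}{\alpha}\ \ge\ \lambda(u-w)-\frac{\lambda^2}8. \tag{6}$$

The factor $1+\gamma$ in our results comes from a discounted version of Hoeffding's lemma.

**Lemma 10** *For $|\sigma|<1$ and $u,r\in[0,1]$,*

$$\phi_\sigma(u)-\phi_\sigma(\beta r+\gamma u)\le\frac{1-\gamma}{1+\gamma}\cdot\frac{\sigma^2}{8(1-|\sigma|)}.$$

**Proof** See Appendix A. ∎

**Proposition 11** *Let all arguments below lie in $[0,1]$.*

*(a) For every $\lambda>0$, we have $0\le\Psi\le\lambda$ and $\Psi(u,w)\ge\Psi(\beta r+\gamma u,\beta r+\gamma w)$.*

*(b) Let $\lambda\in(0,1)$ solve $\lambda/(1-\lambda)=4(1+\gamma)\eta$. Then*

$$\Psi(u,w)\ge\Psi(\beta r+\gamma u,\beta r+\gamma w)+\tfrac12\beta\lambda\eta\,\mathbb I\{u-w\ge\eta\}.$$

*(c) Let $\lambda=4\eta$ and $u\ge v\ge y$. Then*

$$\Psi(u,y)\ge\Psi(u,v)+2\eta^2\,\mathbb I\{v-y\ge\eta\}.$$

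**Proof** (a) The function $\psi$ increases in $u$ and decreases in $w$, so $\psi\le\psi(1,0)=\lambda$. It is convex and vanishes at $(0,0)$ and $(1,1)$. Thus $\Psi$ is convex and $\Psi(r,r)=0$. It follows that

$$\Psi(\beta r+\gamma u,\beta r+\gamma w)\le\gamma\Psi(u,w)\le\Psi(u,w).$$

(b) By (a), we may assume $u-w\ge\eta$. Since $\lambda\le4(1+\gamma)\eta$, the inequality in (6) gives

$$\psi(u,w)\ge\lambda\eta-\tfrac12(1+\gamma)\lambda\eta=\tfrac12\beta\lambda\eta.$$

Next, apply Lemma 10 to both $\phi$ terms of the identity in (6):

$$\psi(u,w)-\psi(\beta r+\gamma u,\beta r+\gamma w)\ge\beta\lambda\eta-\frac{\beta\lambda^2}{8(1+\gamma)(1-\lambda)}=\tfrac12\beta\lambda\eta.$$

So $\psi(u,w)$ exceeds both $0$ and $\psi(\beta r+\gamma u,\beta r+\gamma w)$ by at least $\beta\lambda\eta/2$, as required.

(c) By monotonicity, we may assume $v-y\ge\eta$. From (6), $\psi(u,y)\ge\lambda\eta-\lambda^2/8=2\eta^2$. Since $\log g$ is increasing and concave,

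$$\psi(u,y)-\psi(u,v)=\frac{\log g(v)-\log g(y)}\alpha\ge\frac{\log g(1)-\log g(1-\eta)}{\alpha}=\lambda\eta-\frac{\phi_{\alpha\lambda}(1-\eta)}\alpha.$$

By (1), the right side is at least $\lambda\eta-\alpha\lambda^2/8\ge2\eta^2$. We conclude as in (b). ∎

### 4.4 Information Count Lemma

Fix $\lambda>0$. In this subsection $y_t\in[0,1]$ is a function of $h_t$, and $Y_t\in[0,1]$ is a function of $h_{t+1}$, such that

$$y_t=\mathbb E[Y_t\,|\,h_t]. \tag{7}$$

When $\theta_0\in J_t$, put

$$m_t=z_t^{-\alpha}\exp\Big(\alpha(1-\alpha)\big[\Psi(u_t,y_t)-\Psi(U_t,Y_t)-\lambda\mathbb I\{x_t\in K_t\}\big]\Big).$$

Otherwise put $m_t=1$.

**Lemma 12** $\mathbb E[m_t\,|\,h_t]\le1$.

**Proof** Assume $\theta_0\in J_t$, and drop the index $t$. If $\Psi(u,y)=0$, the exponential factor is at most $1$. Hölder's inequality and Lemma 9 with $\tilde b=1$ then give

$$\mathbb E[m\,|\,h]\le\sum_x(\xi/b)^\alpha p^{1-\alpha}\le\Big(\sum_x\xi/b\Big)^\alpha\le1.$$

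Otherwise $\Psi(u,y)=\psi(u,y)$. Define

$$\tilde b(x)=\frac{f(U(x))}{f(u)}\,e^{-(1-\alpha)\lambda\mathbb I\{x\in K\}}.$$

The function $f$ is affine and decreasing, so Lemma 7 gives $\sum_xq\tilde b\le1$. Its values lie in $[e^{-(1-\alpha)\lambda},1]$, so $\tilde b\le1<C$ on $K$. Lemma 9 therefore applies to $\tilde b$.

Now use $\Psi(U,Y)\ge\psi(U,Y)$, the identity $e^{-\alpha(1-\alpha)\psi}=f^\alpha g^{1-\alpha}$, and Hölder's inequality:

$$\mathbb E[m\,|\,h]\le\sum_{x:\,p(x)>0}\Big(\frac{\xi\tilde b}{b}\Big)^{\alpha}\Big(\frac{p\,g(Y)}{g(y)}\Big)^{1-\alpha}\le\Big(\sum_x\frac{\xi\tilde b}b\Big)^\alpha\Big(\frac{\mathbb E[g(Y)|h]}{g(y)}\Big)^{1-\alpha}.$$

The first factor is at most $1$ by Lemma 9. The second equals $1$ by (7), because $g$ is affine. ∎

**Lemma 13** *Let $c>0$, and let $F_0,F_1,\dots$ be events. Suppose that on $E_0$, for all $t\ge0$,*

$$\Psi(\bar u_t,y_t)\ge\Psi(U_{t-1},Y_{t-1})+c\,\mathbb I\{F_t\}, \tag{8}$$

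*where $\Psi(U_{-1},Y_{-1})$ is read as $0$. Then*

$$\mathbb P\Big\{E_0\text{ and }\sum_{t\ge0}\mathbb I\{F_t\}>\frac{\Lambda+2\lambda n}{c}\Big\}\le e^{-\ell}.$$

**Proof** By Lemma 12, the products $\prod_{t<T}m_t$ form a nonnegative supermartingale. By Ville's inequality, they all stay below $e^\ell$ except on an event of probability at most $e^{-\ell}$. Assume that they do, and that $E_0$ holds.

Each occurrence of $x_t\in K_t$ eliminates a member of $\Theta^+\setminus\{\theta_0\}$, so there are at most $n-1$ occurrences. Taking logarithms and using Lemma 8 and (5), we obtain, for every $T$,

$$\sum_{t<T}\big[\Psi(u_t,y_t)-\Psi(U_t,Y_t)\big]\le\Lambda+\lambda(n-1).$$

By Lemma 7 and $0\le\Psi\le\lambda$, replacing $u_t$ by $\bar u_t$ raises the left side by at most $\lambda(n-1)$. Summing (8) now gives

$$c\sum_{t<T}\mathbb I\{F_t\}\le\sum_{t<T}\big[\Psi(\bar u_t,y_t)-\Psi(U_t,Y_t)\big]+\Psi(U_{T-1},Y_{T-1})\le\Lambda+2\lambda n.$$

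Let $T\to\infty$. ∎

### 4.5 Proof of Theorem 4

**Step 1: policy mistakes.** Take

$$y_t=\beta V^{\mathcal A}(h_t),\qquad Y_t=\beta r_t+\gamma y_{t+1},\qquad F_t=\{y_t<v^*(s_t)-\eta\}.$$

Then (7) is the Bellman equation of the algorithm's own policy, and $\sum_t\mathbb I\{F_t\}=PMC(\epsilon)$. On $E_0\cap F_t$, Lemma 7 gives $\bar u_t-y_t>\eta$.

Choose $\lambda$ as in Proposition 11(b). That proposition, applied with $r=r_{t-1}$, gives (8) with $c=\beta\lambda\eta/2$. For $t=0$, use any $r$ together with $\Psi\ge0$. Since $1/\lambda=1+1/(4(1+\gamma)\eta)$, the threshold in Lemma 13 is

$$\frac{\Lambda+2\lambda n}{c}=\frac{\Lambda}{2(1-\gamma^2)\eta^2}+\frac{2\Lambda+4n}{\beta\eta}.$$

This is the right side of (3).

**Step 2: action mistakes.** Take $\lambda=4\eta$ and

$$y_t=\beta Q^*(s_t,a_t),\qquad Y_t=\beta r_t+\gamma v^*(s_{t+1}),\qquad F_t=\{y_t<v^*(s_t)-\eta\}.$$

Now (7) is the definition of $Q^*$, and $\sum_t\mathbb I\{F_t\}=AMC(\epsilon)$. On $E_0$ we have $\bar u_t\ge v^*(s_t)\ge y_t$. Parts (c) and (a) of Proposition 11 give

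$$\Psi(\bar u_t,y_t)\ge\Psi(\bar u_t,v^*(s_t))+2\eta^2\mathbb I\{F_t\}\ge\Psi(U_{t-1},Y_{t-1})+2\eta^2\mathbb I\{F_t\}.$$

So (8) holds with $c=2\eta^2$. The threshold in Lemma 13 is $\Lambda/(2\eta^2)+4n/\eta$, which is the right side of (4).

**Step 3: failure probability.** By Lemma 8 and the two applications of Lemma 13, the probability that (3) or (4) fails is at most $\delta'+2e^{-\ell}=\delta$. ∎

### 4.6 Discussion

Since B-PEL does not use $\epsilon$, the bounds can be made to hold for all accuracies on a single event. Lemma 13 is valid for any $\ell>0$, with $\alpha$ and $\Lambda$ defined accordingly. Apply Steps 1 and 2 at each $\eta_j=(1+1/N)^{-j}$, $j\ge1$, with $\ell_j=\log(2Nj(j+1)/\delta)$. The total failure probability is still at most $\delta$.

For a given $\eta$, use the first $j$ with $\eta_j\le\eta$ and the monotonicity of the counts in $\epsilon$. Then (3) and (4) hold simultaneously for all $\epsilon$, with an extra factor $(1+1/N)^2$ and with $\ell$ replaced by $O(\log(N/\delta)+\log\log(3/\eta))$. The quantity $B$, which carries the factor $n$, is unchanged.

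## 5. Matching Lower Bounds

In this section $R_{\max}=1$. Let $H$ denote the binary entropy, and let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. Put

$$\zeta=N^{-1/3},\qquad \Lambda_-=N\big[(1-2\zeta)\log(1/\delta)-H(2\zeta)\big].$$

**Theorem 14** *Let $N\ge64$, $0<\eta\le1/8$ and $\gamma,\delta\in(0,1)$. Then*

$$PMC^*\ge\frac{(1-\zeta)^3(1-6\eta)\Lambda_-}{2(1-\gamma^2)\eta^2}-1,\qquad AMC^*\ge\frac{(1-\zeta)^3(1-6\eta)\Lambda_-}{2\eta^2}-1.$$

Both constructions have $A=\Theta$, and action $\theta$ is the best action in $M_\theta$. As in bandit lower bounds (Auer et al., 2002), we compare each $M_\theta$ with a reference model $M_\circ$ in which no action is favored. Fix an arbitrary algorithm, and write $\mathbb P_\theta$ and $\mathbb P_\circ$ for the resulting laws.

### 5.1 A Change of Measure Lemma

Divide time into rounds of equal length. Suppose that $M_\theta$ differs from $M_\circ$ only when action $\theta$ is taken at the first step of a round. Suppose also that at such a step the relative entropy of the outcome law of $M_\circ$ with respect to that of $M_\theta$ is at most $I$. The next lemma uses the averaged form of Fano's inequality (see Gerchinovitz et al., 2020).

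**Lemma 15** *Let $1\le T<\Lambda_-/I$. For each round $t<T$ and each $\theta$, let $G_{t,\theta}$ be an event determined by the first $T$ rounds. Assume that for each $t$, every history belongs to $G_{t,\theta}$ for at most $2/\zeta$ parameters $\theta$. Then for some $\theta$,*

$$\mathbb P_\theta\Big\{\sum_{t<T}\mathbb I\{G_{t,\theta}^c\}>(1-\zeta)T\Big\}>\delta.$$

**Proof** See Appendix B. ∎

To compute $I$ we use the following bound, valid for $0<p<1$, $\Delta<1/2$ and $0\le d\le2\Delta(1-p)$:

$$\mathrm{kl}(p,p+d)=\int_0^d\frac{y\,dy}{(p+y)(1-p-y)}\le\frac{d^2}{2p(1-p)(1-2\Delta)}. \tag{9}$$

### 5.2 Proof of Theorem 14

**Step 1: a family for policy mistakes.** We use a two-state chain of the type considered by Jaksch et al. (2010), with its persistence set equal to the discount factor. Let $S=\{0,1\}$ and $\Delta=(1+\gamma)\eta/(1-\zeta)$. Since $\zeta\le1/4$, we have $\Delta\le3\eta<1/2$. In $M_\theta$, let

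$$\mathbb P_\theta\{s_{t+1}=1\,|\,s_t,a_t\}=\gamma s_t+\beta\big(\tfrac12+\Delta\,\mathbb I\{a_t=\theta\}\big),\qquad r_t=s_{t+1}.$$

The model $M_\circ$ omits the $\Delta$ term. Each step is a round.

We claim that $v_\theta(s)=(1/2+\Delta+\gamma s)/(1+\gamma)$. For this function, $\beta s'+\gamma v_\theta(s')=\gamma v_\theta(0)+s'/(1+\gamma)$. Its expectation after taking action $a$ in state $s$ is

$$v_\theta(s)-\frac{\beta\Delta}{1+\gamma}\,\mathbb I\{a\neq\theta\}.$$

This verifies the Bellman optimality equation and identifies the action gaps. Summing the discounted gaps shows that in $M_\theta$,

$$v_\theta(s_t)-\beta V^{\mathcal A}(h_t)=\frac{\eta}{1-\zeta}\big(1-o_\theta(h_t)\big),$$

where

$$o_\theta(h_t)=\beta\sum_{k\ge0}\gamma^k\,\mathbb P_\theta\{a_{t+k}=\theta\,|\,h_t\}.$$

So step $t$ is a policy mistake in $M_\theta$ exactly when the event $G_{t,\theta}=\{o_\theta(h_t)\ge\zeta\}$ fails.

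**Step 2: each history is good for few parameters.** Define $o_\theta^\circ$ like $o_\theta$, with $\mathbb P_\circ$ in place of $\mathbb P_\theta$. Then $\sum_\theta o^\circ_\theta(h_t)=1$.

Couple the runs in $M_\theta$ and $M_\circ$ from $h_t$, using the same random numbers for actions and for transitions. The runs first separate at the transition of step $t+k$ with probability at most $\beta\Delta\,\mathbb P_\circ\{a_{t+k}=\theta|h_t\}$. In that case, the values of $\beta\sum_j\gamma^j\mathbb I\{a_{t+j}=\theta\}$ in the two runs differ by at most $\gamma^{k+1}$. Therefore

$$o_\theta(h_t)\le o^\circ_\theta(h_t)+\sum_{k\ge0}\gamma^{k+1}\beta\Delta\,\mathbb P_\circ\{a_{t+k}=\theta\,|\,h_t\}=(1+\gamma\Delta)\,o_\theta^\circ(h_t).$$

Hence $\sum_\theta o_\theta(h_t)\le2$, and $G_{t,\theta}$ holds for at most $2/\zeta$ parameters.

**Step 3: the bound on $PMC^*$.** Apply (9) with $d=\beta\Delta$ and $p\in\{\beta/2,\,1-\beta/2\}$. In both cases $p(1-p)=(1-\gamma^2)/4$, so we may take

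$$I=\frac{2(1-\gamma^2)\eta^2}{(1-\zeta)^2(1-6\eta)}.$$

Let $T=\lceil\Lambda_-/I\rceil-1$. If $T<1$, the claimed bound is trivial. Otherwise Lemma 15 gives $PMC^*\ge(1-\zeta)T\ge(1-\zeta)\Lambda_-/I-1$, as claimed.

**Step 4: action mistakes.** Now let $\Delta=\eta/(1-\zeta)$, and choose an integer $m$ with $\gamma^m<\zeta$. A round lasts $m$ steps and begins in a decision state. There, action $a$ draws a bit that equals $1$ with probability $1/2+\Delta\mathbb I\{a=\theta\}$ in $M_\theta$, and with probability $1/2$ in $M_\circ$. This bit is paid as the reward at all $m$ steps of the round. The state stores the bit and a counter, and the later actions in the round have no effect.

At the decision state, every action $a\ne\theta$ has normalized gap $\Delta(1-\gamma^m)>\eta$, and so is an action mistake. Let $G_{t,\theta}$ be the event that round $t$ begins with action $\theta$. It holds for exactly one $\theta$. By (9) with $p=1/2$ and $d=\Delta$, we may take

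$$I=\frac{2\eta^2}{(1-\zeta)^2(1-6\eta)}.$$

The argument of Step 3 finishes the proof. ∎

**Remark 16** In these families the reward is correlated with the next state. Paying each reward one step later makes it a known deterministic function of the current state, which is a special case of the DMS model. In the first family this amounts to setting $r_t=s_t$. The delay multiplies all gaps by $\gamma$, so Theorem 14 holds in the DMS model with $\eta$ replaced by $\eta/\gamma$. For that model, the leading constants of Theorem 4 are thus optimal within a factor $\gamma^2$. In particular, their limits $1/4$ and $1/2$ as $\gamma\to1$ are exact there too.

### 5.3 Proof of Theorem 5

Let $\delta\le1/2$, so that $\log(1/\delta)\ge\log2$. From (2) and $n\le N$,

$$\Lambda\le N\log(1/\delta)\Big(1+O\big(\sqrt{(\log N)/N}\big)\Big),$$

with an absolute implied constant. The second terms of (3) and (4) are at most $O(\eta)$ times the corresponding expressions in Theorem 5. So Theorem 4 gives the upper bounds.

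In the other direction,

$$\Lambda_-\ge N\log(1/\delta)\Big(1-2\zeta-\frac{H(2\zeta)}{\log2}\Big),$$

and $\zeta\to0$. The additive $-1$ in Theorem 14 is negligible, since the main terms tend to infinity. This gives the lower bounds. All of these error estimates are uniform in $\gamma$ and $\delta$. ∎

## 6. Conclusion

To first order, learning in a family of $N$ models requires $N\log(1/\delta)$ nats of evidence. In the worst case, a policy mistake yields $2(1-\gamma^2)\eta^2$ nats and an action mistake yields $2\eta^2$ nats. B-PEL achieves both rates with the same inputs as PEL.

Three questions remain. First, Theorem 4 holds for all parameter values, but we have shown its constants to be optimal only for large $N$ and small $\eta$. The exact minimax value for fixed $N$ or fixed $\eta$ is open. Second, when rewards and transitions are conditionally independent and $\gamma$ is fixed, the factor $\gamma^2$ of Remark 16 separates the bounds. Third, we do not know the exact constants for the decomposable models of DMS.

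## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5:161–166, 1980.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12:647–702, 1984.

C. Diuk, L. Li, and B. R. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.

K. Dyagilev, S. Mannor, and N. Shimkin. Reinforcement learning with polynomial learning rate in parameterized models. Manuscript.

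E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. *IEEE Transactions on Information Theory*, 72(4), 2026. arXiv:2410.16076.

S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35:178–201, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

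N. W. Koning. Continuous testing: unifying tests and e-values. Preprint, 2024.

M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53, 2025.

T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. In *ALT*, 2012. arXiv:1202.3890.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013. arXiv:1308.4828.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

## Appendix A: Proof of Lemma 10

The case $\sigma=0$ is trivial. Since $\phi_\sigma$ is concave, the left side of the claim is convex in $r$, so it suffices to treat $r\in\{0,1\}$. The identity $\phi_\sigma(u)=\phi_{-\sigma}(1-u)$ reduces $r=1$ to $r=0$.

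We first show that for $x\in[0,1]$,

$$D(x):=\phi'_\sigma(x)-\sigma^2(\tfrac12-x)\le|\sigma|^3/4. \tag{10}$$

With $m=e^\sigma-1$, we have $\phi_\sigma'(x)=m/(1+mx)-\sigma$.

Suppose $0<\sigma<1$. Then $D$ is convex, so it is enough to check the endpoints:

$$D(0)=e^\sigma-1-\sigma-\tfrac{\sigma^2}2\le(e-\tfrac52)\sigma^3\le\tfrac{\sigma^3}{4},\qquad D(1)=1-e^{-\sigma}-\sigma+\tfrac{\sigma^2}2\le\tfrac{\sigma^3}6.$$

Suppose $-1<\sigma<0$. Put $a=2\tanh(\sigma/2)$ and $z=x-\frac12$. Then $m/(1+mx)=a/(1+az)$, and hence

$$D(x)=(a-\sigma)+(\sigma^2-a^2)z+\frac{a^3z^2}{1+az}.$$

The inequalities $y-y^3/3\le\tanh y\le y$ for $y\ge0$ give $0\le a-\sigma\le|\sigma|^3/12$. The second term is therefore at most $|\sigma|^4/12$. The third is nonpositive, because $a<0$ and $|az|<1$. This proves (10).

Set $k=\frac12+|\sigma|/4$, so that (10) reads $\phi'_\sigma(x)\le\sigma^2(k-x)$. Integrating, and then maximizing over $u$,

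$$\phi_\sigma(u)-\phi_\sigma(\gamma u)\le\sigma^2\int_{\gamma u}^u(k-x)\,dx=\sigma^2\beta\Big(ku-\frac{1+\gamma}2u^2\Big)\le\frac{\sigma^2\beta k^2}{2(1+\gamma)}.$$

Finally, $4k^2=(1+|\sigma|/2)^2\le e^{|\sigma|}\le1/(1-|\sigma|)$. ∎

## Appendix B: Proof of Lemma 15

Let $E_\theta$ be the event displayed in the lemma. On its complement, $G_{t,\theta}$ holds in at least $\zeta T$ rounds. A history belongs to $G_{t,\theta}$ for at most $2T/\zeta$ pairs $(t,\theta)$. It therefore lies outside $E_\theta$ for at most $2/\zeta^2=2\zeta N$ parameters. Hence

$$\rho_\circ:=\frac1N\sum_\theta\mathbb P_\circ\{E_\theta\}\ge1-2\zeta\ge\frac12.$$

Put $\rho=\frac1N\sum_\theta\mathbb P_\theta\{E_\theta\}$, and restrict all laws to the first $T$ rounds. By the chain rule, $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_\theta)$ is at most $I$ times the $\mathbb P_\circ$-expected number of rounds that begin with action $\theta$. These expectations sum to $T$. Joint convexity of relative entropy and the data processing inequality give

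$$\mathrm{kl}(\rho_\circ,\rho)\le\frac1N\sum_\theta\mathrm{KL}(\mathbb P_\circ\|\mathbb P_\theta)\le\frac{TI}N<\frac{\Lambda_-}N.$$

If $\rho\le\delta$, then also

$$\mathrm{kl}(\rho_\circ,\rho)\ge\rho_\circ\log\frac1\rho-H(\rho_\circ)\ge(1-2\zeta)\log\frac1\delta-H(2\zeta)=\frac{\Lambda_-}N,$$

which is a contradiction. So $\rho>\delta$, and $\mathbb P_\theta\{E_\theta\}>\delta$ for some $\theta$. ∎
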